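# Linear Contextual Bandits with Adversarial Corruptions and Predictable Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear contextual bandits against an adversary who corrupts rewards after seeing the agent's sampling distribution, but before seeing the sampled action. Multi-level algorithms protect themselves in this model by choosing at random among a few candidate actions. We determine how much robustness such randomization can provide. Suppose the agent has at most $m$ candidates per round and its choices have total entropy $H$. In dimension $d$, over $T$ rounds and with known corruption level $C$, the minimax regret is
$$d\sqrt T+\Big(\sqrt d+\frac dm\Big)C+\min\Big\{dC,\ \frac{d^{3/4}\sqrt{CT}}{H^{1/4}}\Big\},$$
up to logarithmic factors and the trivial cap $T$. We also find the trade-off between corrupted and uncorrupted regret when $C$ is unknown. The main construction keeps every risky action orthogonal to a posterior mean. Under it, even the rewards that escape corruption carry no evidence that an attack is taking place. The same construction gives the minimax regret when the adversary sees the action and the agent may verify a limited number of rewards.

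## 1 Introduction

Rewards in recommendation and advertising can be manipulated, and a bandit algorithm should degrade gracefully with the total manipulation $C$ (Lykouris et al., 2018). Zhao, Zhou and Gu (2021) studied this problem for linear rewards with arbitrary decision sets. Their adversary sees all realized rewards and can predict the agent's policy, so only the current random draw is hidden from it. Their algorithm, Multi-level weighted OFUL, draws one of $\lceil\log_2 2T\rceil$ candidate actions, with at most two bits of entropy per round. For constant noise its regret is $\tilde O(C^2d\sqrt T)$, and they asked whether the dependence on $C$ can be improved.

Later work identified two extremes. For deterministic agents the optimal regret with known $C$ is $\tilde\Theta(d\sqrt T+dC)$. With unrestricted randomization and a fixed decision set it is $\tilde\Theta(d\sqrt T+\sqrt dC)$. These results do not say how unpredictable an agent must be to move from the first rate to the second, or what happens in between.

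In this paper we answer both questions. We measure unpredictability by the *width* $m$, which is the number of candidates per round, and by the total *entropy* $H$. Three ideas are involved: (1) decision sets under which an attacked instance produces exactly the same observations as a clean one; (2) a description of the adversary's effect on ridge regression by a small family of experts; and (3) a betting rule that learns from rare random audits which experts to trust.

We obtain the following results.

- We determine the minimax regret for known $C$ as a function of $d,T,C,m,H$ (Theorem 6.3). It contains a term $d^{3/4}\sqrt{CT}/H^{1/4}$ in which corruption and horizon multiply. With logarithmic width, the best possible regret is $\tilde\Theta(d\sqrt T+dC)$. Width $\tilde\Theta(\sqrt d)$ is necessary and sufficient for the coefficient $\sqrt d$.
- For unknown $C$, we bound from both sides the regret under corruption that is compatible with a given uncorrupted regret (Theorems 6.1 and 6.2).
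- We determine the minimax regret against an adversary who sees the action, when $n$ rewards may be verified (Theorem 8.1).

**Notation.** Write $[n]=\{1,\dots,n\}$ and $\|x\|_M=\sqrt{x^\top Mx}$, and let $M^+$ be the pseudoinverse of $M$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log T$. Entropy is measured in bits.

## 2 Related Work

**Bandits with Corruptions:** Lykouris et al. (2018) and Gupta et al. (2019) treated multi-armed bandits. Bogunovic et al. (2021) proved an $\Omega(dC)$ lower bound against a *strong* adversary, who sees the action before corrupting. He et al. (2022) matched it with the deterministic algorithm CW-OFUL, and showed that a strong adversary can force linear regret when $C$ is unknown. Kim et al. (2026) treat heteroskedastic generalized linear rewards.

Against the *weak* adversary studied here, the model selection method of Wei et al. (2022), run over CW-OFUL, gives $\tilde O(d\sqrt T+dC)$ for unknown $C$. Liu et al. (2024) obtained $\tilde O(d\sqrt T+\sqrt dC)$ for a fixed decision set and left changing sets open. They also observed that deterministic agents must pay $dC$. Their two results are the closest to ours.

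**Limited Randomness and Verification:** Bounding an opponent's prediction errors by a player's entropy is a standard step in repeated games (Neyman and Okada, 2000; Budinich and Fortnow, 2011). Rangi et al. (2022) studied $K$-armed bandits with $n$ verified rewards. They proved an $\Omega(T\sqrt{K/n})$ lower bound under unlimited corruption and an upper bound against weak adversaries, and asked about strong ones.

**Adaptive Decision Sets:** Jin (2026) uses posterior-dependent decision sets to prove lower bounds without corruption. That paper's algorithms aggregate short sequences of repairs to a ridge estimate. Our experts have a similar form, although they correct corruption and are aggregated differently.

## 3 Preliminaries

**Corrupted linear contextual bandits.** Assume $3\le d\le\sqrt T$. An unknown vector $\mu^*$ lies in the unit ball of $\mathbb R^d$. Round $t$ proceeds as follows.

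> 1. The environment chooses a nonempty compact subset $\mathcal D_t$ of the unit ball, possibly depending on the past.
> 2. The agent announces a distribution $p_t$ on $\mathcal D_t$. It may choose $p_t$ at random.
> 3. Rewards $r_t'(a)=\langle a,\mu^*\rangle+\epsilon_t(a)$ are generated. The noise satisfies $|\epsilon_t(a)|\le1$ and has mean zero given everything so far.
> 4. The adversary sees $\mu^*$, the past, $p_t$ and $r_t'$, and chooses $r_t=r_t'+c_t$.
> 5. An action $a_t\sim p_t$ is drawn, and the agent observes $r_t:=r_t(a_t)$.

This is the model of Zhao et al. with unit norm and noise bounds. Step 2 makes explicit that the adversary can predict the policy. On its own it is no restriction, because an agent can announce the conditional law of its action given the observed history.

**Corruption level.** An instance is $C$-corrupted if $\sum_t\sup_a|c_t(a)|\le C$ almost surely.

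**Regret.** For a given agent, $\mathrm{Regret}(C)$ is the supremum over $C$-corrupted instances of
$$\mathbb E\sum_{t=1}^T\max_{a\in\mathcal D_t}\langle a-a_t,\mu^*\rangle .$$

**Width and entropy.** An agent has *width* $m$ if every $p_t$ is supported on at most $m$ actions. It has *entropy* $H$ if $\mathbb E\sum_t\mathrm{Ent}(p_t)\le H$ on every instance. We take $m,H\ge1$ and allow either to be infinite. Randomness used to choose $p_t$ is public and is not counted. Multi-level weighted OFUL has width $\lceil\log_22T\rceil$ and entropy $2T$.

## 4 Warm up: Lower Bound for Limited Width

An adversary need not corrupt an action that has no chance of being played. This already limits every multi-level algorithm.

**Proposition 4.1.** Every agent of width $m$, even one that knows $C$, satisfies
$$\mathrm{Regret}(C)=\tilde\Omega\big(\min\{T,\ (\sqrt d+d/m)C\}\big).$$

The $d/m$ term adapts the hidden-arm argument of Bogunovic et al. (2021). The $\sqrt d$ term is the misspecification effect of Lattimore et al. (2020). Both are proved in Appendix A.

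**Remark 4.2.** The proposition applies to any master algorithm that samples among polylogarithmically many deterministic learners. No choice of confidence sets, regression weights or sampling probabilities brings its corruption term below $\tilde\Omega(dC)$.

## 5 Algorithm for Limited Width and Entropy

The following algorithm shows that our lower bounds are tight. It takes $m\ge\log_22T$, $H$, and a target $U\in[U_0,T]$ for the uncorrupted regret. It does not take $C$. Set
$$\beta=1+\sqrt{d\log(1+T)+4\log T},\qquad U_0=\beta\sqrt{dT},\qquad L=1+\lfloor\log_2(T/U)\rfloor,$$
$$q=\min\Big\{d,\Big\lfloor\frac{m-1}L\Big\rfloor\Big\},\qquad h=\frac{\min\{H,T\}}{8TL\log_2T}.$$
Level $\ell$ has parameters
$$\Delta_\ell=2^{1-\ell},\qquad \alpha_\ell=\sqrt{d\Delta_\ell/U},\qquad h_\ell=\min\{h,\ U/(T\Delta_\ell)\},\qquad \eta_\ell=\Delta_\ell/(36d).$$
Thus $q\ge1$, $\alpha_\ell\le1$ and $\Delta_{L+1}<U/T\le\Delta_L$. We clip observed rewards to $[-2,2]$. This does not increase $|c_t(a)|$, and it ensures $|c_t(a)|\le4$.

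> **Algorithm 1: Audited elimination (round $t$)**
>
> 1. Set $\mathcal A_1=\mathcal D_t$. For $\ell=1,\dots,L$:
>    - If some $a\in\mathcal A_\ell$ has $\|a\|_{\Sigma_\ell^{-1}}>\alpha_\ell$, make it the *default action* and leave the loop.
>    - Otherwise call level $\ell$ *open*. Compute the design $\rho_\ell$ and estimate $\nu_\ell$ defined below. Draw a list of $q$ independent actions from $\rho_\ell$, and set
>    $$\mathcal A_{\ell+1}=\{a\in\mathcal A_\ell:\ \langle a,\nu_\ell\rangle\ge\max_{b\in\mathcal A_\ell}\langle b,\nu_\ell\rangle-17\Delta_\ell\}.$$
> 2. If all levels are open, take any default action in $\mathcal A_{L+1}$.
> 3. Announce and sample from the following mixture. For each open $\ell$, with probability $h_\ell$ *audit* level $\ell$ by playing a uniform entry of its list. With the remaining probability play the default action.
> 4. If the default action was played and came from level $\ell\le L$, add $t$ to $\Psi_\ell$ with weight $w_t=\alpha_\ell/\|a_t\|_{\Sigma_\ell^{-1}}$. If a level was audited, update its expert weights by (5.3).

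The levels follow Chu et al. (2011), and the regression weights follow He et al. (2022). We now describe one level and omit its index.

**Weighted regression estimator.** The set $\Psi$ starts empty. Let
$$\Sigma=I+\sum_{i\in\Psi}w_ia_ia_i^\top,\qquad g_i=w_i\Sigma^{-1}a_i\ \ (i\in\Psi),\qquad \hat\mu=\sum_{i\in\Psi}r_ig_i,$$
and put $g_i=0$ for $i\notin\Psi$. Let $\Pi$ be the projection onto the unit ball in the norm $\|\cdot\|_\Sigma$.

**Experts.** Each expert $f$ makes a prediction $\mu_f$ in the unit ball.

- Class 1 has a single expert, which predicts $\Pi(\hat\mu)$.
- For $2\le j\le\sqrt d$, put $n_j=j^2\lceil(1+\sqrt{2\log2T})^2\rceil$. Class $j$ has one expert for each sequence $(i_b,\zeta_b)_{b\le n_j}$ in $[T]\times\{-1,0,1\}$. It predicts $\Pi\big(\hat\mu-\frac{jU}{dn_j}\sum_b\zeta_bg_{i_b}\big)$.
- The net class has one constant expert for each point of a $1/T$-net of the unit ball. It has at most $(3T)^d$ members.

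The initial weights $W_1$ give mass $1-T^{-2}$ to class 1. The remaining mass is divided equally among the other classes, and uniformly within each.

**Aggregation.** Let $\rho$ be a Kiefer–Wolfowitz design on $\mathcal A$ (Lemma D.2), and let $M=\mathbb E_\rho[aa^\top]$. Define a positive semidefinite matrix $Q$ by
$$\|x\|_Q^2=\min_{x_1+x_2=x}\big(\alpha^2\|x_1\|_\Sigma^2+d\|x_2\|_M^2\big).$$
At an open level, the definition and Cauchy–Schwarz give
$$Q\preceq\alpha^2\Sigma,\qquad Q\preceq dM,\qquad |\langle a,x\rangle|\le\sqrt2\,\|x\|_Q\quad(a\in\mathcal A).\tag{5.1}$$

Let $\phi(0)=0$ and $\phi'(y)=\min\{1,(y/\Delta-3)_+\}$. Choose $\nu$ in the unit ball to minimize $\sum_fW(f)\phi(\|\mu_f-\nu\|_Q)$. Projecting onto the ball in $\|\cdot\|_Q$ increases none of these distances, so $\nu$ is also an unconstrained minimizer. Put
$$\lambda_f=\phi'(\|\mu_f-\nu\|_Q),\qquad \psi_f=\lambda_f\frac{\mu_f-\nu}{\|\mu_f-\nu\|_Q},\qquad z_f(a)=\psi_f^\top QM^+a,$$
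with $\psi_f=0$ when $\lambda_f=0$. The gradient of the objective vanishes at $\nu$, so
$$\sum_fW(f)\,Q\psi_f=0.\tag{5.2}$$

**Audit update.** After an audit, set
$$W(f)\leftarrow W(f)(1+\eta X_f),\qquad X_f=z_f(a_t)\big(r_t-\langle a_t,\nu\rangle\big).\tag{5.3}$$
By (5.2), the total weight remains one whatever reward is reported. Choosing a forecast that cancels the aggregate bet is the idea of defensive forecasting (Vovk et al., 2005).

## 6 Main Results

Define
$$\Phi(U,C,H)=\frac{dT}{\sqrt H}\min\Big\{1,\ \frac{\sqrt d\,C}{U}\Big\}.$$

**Theorem 6.1 (Lower bound).** Suppose an agent of any width has entropy $H$ and $\mathrm{Regret}(0)\le U$. Then for every $C\ge2\cdot10^4\,U/d$,
$$\mathrm{Regret}(C)=\Omega\big(\min\{T,\Phi(U,C,H)\}\big).$$

**Theorem 6.2 (Upper bound).** Let $m\ge\log_22T$ and $U_0\le U\le T$. Algorithm 1 has width $m$ and entropy $H$, and for all $C\ge0$ simultaneously,
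$$\mathrm{Regret}(C)=\tilde O\Big(U+\Big(\sqrt d+\frac dm\Big)C+\mathbf 1\{C>U/d\}\,\Phi(U,C,H)\Big).$$

**Theorem 6.3 (Known corruption level).** The infimum of $\mathrm{Regret}(C)$ over agents of width $m$ and entropy $H$ is
$$\tilde\Theta\Big(\min\Big\{T,\ d\sqrt T+\Big(\sqrt d+\frac dm\Big)C+\min\Big\{dC,\frac{d^{3/4}\sqrt{CT}}{H^{1/4}}\Big\}\Big\}\Big).$$

**Remark 6.4.** Entropy gives no benefit for known $C$ until $H\approx T^2/(dC^2)$, and gives its full benefit by $H\approx dT^2/C^2$. For example, let $C=\sqrt{dT}$, $T\ge d^3$ and $m=\infty$. The optimal regret is $d^{3/2}\sqrt T$ with $T/d^2$ bits, $d^{5/4}\sqrt T$ with $T/d$ bits, and $d\sqrt T$ with $T$ bits. This effect is invisible in fixed dimension, where deterministic agents are already optimal for known $C$.

**Remark 6.5.** For unknown $C$, Theorem 6.2 matches Theorem 6.1 and Proposition 4.1, apart from logarithmic factors in the regret and in the threshold $U/d$. With $U=U_0$ and $H\le T$, it gives regret
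$$\tilde O\big(d\sqrt T+(\sqrt{dT/H}+d/m)\,C\big).$$
The randomization of Zhao et al. therefore has enough entropy for the best coefficient $\sqrt d$. Its width is too small by a factor of about $\sqrt d$.

**Remark 6.6.** Scaling all rewards by $\sigma\le1$ gives Theorem 6.1 for noise of range $\sigma$, with the conclusion multiplied by $\sigma$. We claim tightness only for noise of constant scale.

## 7 Proof Outline

We state the key lemmas and deduce Theorems 6.1 and 6.2 from them. The lemmas are proved in Appendix C, and Theorem 6.3 in Appendix B.

### 7.1 The lower bound

Call an action *exposed* in round $t$ if $p_t(a)>1/2$. Call the round *hidden* if $a_t$ is not exposed. Write $p_{\max}$ for the largest atom of $p_t$. Then $\mathrm{Ent}(p_t)\ge\log_2(1/p_{\max})$, which is at least $1-p_{\max}$, and at least $1$ when $p_{\max}\le1/2$. Hence
$$\mathbb E[\text{number of hidden rounds}]\le H.\tag{7.1}$$
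The adversary will corrupt exposed actions only. The decision sets will prevent the agent from detecting the attack in hidden rounds.

**Parameter.** Fix an integer $2\le s\le d-1$ and set
$$k=\lfloor(d-1)/s\rfloor,\qquad \Delta=\tfrac1{12}\min\{1,\sqrt{ds/H}\},\qquad v=\Delta/\sqrt s.$$
Note that $ks\ge d/2$. Reserve one coordinate vector $e_0$ and $k$ disjoint blocks of $s$ other coordinates. Let $\iota_j$ embed $\mathbb R^s$ as block $j$.

Let $\pi$ be the law $N(0,v^2I_s)$ conditioned on $[-3v,3v]^s$. A standard normal conditioned on $[-3,3]$ has variance above $0.97$. So for $u\sim\pi$ we have $\|u\|_2\le3\Delta\le1/4$ and $\mathbb E\|u\|_2^2\ge0.97\Delta^2$. Draw $J$ uniformly from $[k]$, independently of $u$, and put
$$\mu^*=\tfrac{\Delta}{16}e_0+\iota_J(u).$$
Every uncorrupted reward takes values in $\{\pm1/2\}$, with mean $\langle a,\mu^*\rangle$.

**Decision sets.** Let $I_{t,j}$ indicate that round $t$ is hidden and $a_t$ lies in block $j$. Whenever $a_t$ lies in a block $j$, write $a_t=\iota_j(x_t)$. Define
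$$\Lambda_{t,j}(u)=\prod_{i<t:\ I_{i,j}=1}\big(1+4r_i\langle x_i,u\rangle\big),\qquad \bar u_{t,j}=\int u\,\Lambda_{t,j}(u)\,d\pi(u),$$
$$\mathcal D_t=\{e_0\}\cup\bigcup_{j\in[k]}\big\{\iota_j(x):\ \|x\|_2=1,\ \langle x,\bar u_{t,j}\rangle=0\big\}.$$
These sets depend only on the *transcript* $(p_i,a_i,r_i)_{i<t}$.

**Attack.** Suppose there is an exposed action in block $J$, with mean $\theta\ne0$. If its realized reward has the sign of $\theta$, flip that reward with probability $|\theta|/(1/2+|\theta|)$. The result is uniform on $\{\pm1/2\}$, and the expected cost is $|\theta|$. For now we impose no budget.

Let $\mathbb P$ describe this experiment, including the draw of $(J,u)$. Let $\mathbb P_0$ describe the uncorrupted instance with parameter $\frac\Delta{16}e_0$ and the same rule for $\mathcal D_t$.

**Lemma 7.1 (Exact concealment).** Under $\mathbb P$, the transcript has the same law as under $\mathbb P_0$ and is independent of $J$. Given $J=j$ and the transcript up to and including $a_t$, the vector $u$ has mean $\bar u_{t,j}$ and covariance $K_{t,j}\preceq v^2I$.

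**Lemma 7.2.** The expected regret under $\mathbb P$ is at least $T\Delta/16$.

**Lemma 7.3.** If $\mathrm{Regret}(0)\le U$, the expected cost of the attack is at most $64\sqrt s\,U/d$.

*Proof of Theorem 6.1.* Take
$$s=\min\big\{d-1,\ \lfloor(dC/(12288\,U))^2\rfloor\big\}.$$
The assumption on $C$ gives $s\ge2$. By Lemma 7.3 the expected cost is at most $C/192$. The realized regret never exceeds $6\Delta T$. By Lemmas 7.2 and D.4, the attack stopped at budget $C$ therefore causes expected regret at least $T\Delta/32$. Some fixed $(J,u)$ attains this average. Since $s=\Omega(\min\{d,(dC/U)^2\})$, we have $T\Delta=\Omega(\min\{T,\Phi\})$. ∎

### 7.2 The upper bound

Let $\mathcal F_t$ contain everything before round $t$, together with $\mathcal D_t$. Let $\chi_t$ indicate that, at every level and at the start of every round up to $t$,
$$\Big\|\sum_{i\in\Psi}w_ia_i\epsilon_i(a_i)-\mu^*\Big\|_{\Sigma^{-1}}\le\beta.\tag{7.2}$$
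Then $\chi_t$ is $\mathcal F_t$-measurable and nonincreasing. The choice between an audit and the default action is independent of the current noise. So Lemma D.3 applies to the vectors $\sqrt{w_i}a_i$ and noises $\sqrt{w_i}\epsilon_i(a_i)$. With $\delta=T^{-2}$ and a union bound over levels, it gives $\Pr(\chi_T=0)\le1/T$.

Put $j^*=\max\{1,\lceil dC/U\rceil\}$. Let $\mathcal X$ be class $j^*$ if $j^*\le\sqrt d$, and the net class otherwise. Define $\Gamma=\log\sum_{f\in\mathcal X}1/W_1(f)$. Counting experts gives
$$\Gamma\le2T^{-2}\ \text{ if }C\le U/d,\qquad \Gamma=\tilde O\big(\min\{d,(dC/U)^2\}\big)\ \text{ otherwise}.\tag{7.3}$$

**Lemma 7.4.** On every run and at every level $\ell$, some $f^*\in\mathcal X$ satisfies $\|\mu_{f^*}-\mu^*\|_Q\le2\Delta_\ell$ in all rounds in which the level is open and $\chi_t=1$.

Let $F_{t,\ell}=\|\nu_\ell-\mu^*\|_Q$ if level $\ell$ is open in round $t$ and this error is at least $6\Delta_\ell$. Otherwise let $F_{t,\ell}=0$. Put $\kappa=2\sqrt d+2d\log T/q$.

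**Lemma 7.5.** For every level,
$$\mathbb E\sum_t\chi_tF_{t,\ell}\le6(\kappa C+2)+\frac{216\,d\,\Gamma}{h_\ell\Delta_\ell}.$$

**Lemma 7.6.** Whenever $\mathcal A_\ell$ is defined in round $t$, each of its actions has regret at most $68\Delta_\ell+3\sum_{j<\ell}F_{t,j}$. Moreover, $|\Psi_\ell|\le2U\log(1+T)/\Delta_\ell$ at all times.

*Proof of Theorem 6.2.* The width is at most $1+Lq\le m$. In each round, every list contributes at most $h\log_2(q/h)$ to the entropy, and the default action at most $Lh\log_2e$. Since $eq/h\le T^8$, the total entropy is at most $8TLh\log_2T\le H$.

Put $\gamma=\sqrt{d\Gamma/(hT)}$, and let $\ell^*$ be the number of levels with $\Delta_\ell\ge\gamma$. An action taken from a level above $\ell^*$ lies in $\mathcal A_{\ell^*+1}$. The event $\chi_T=0$ contributes at most $2$ to the expected regret. Hence Lemma 7.6 bounds the regret by
$$2+68T\Delta_{\ell^*+1}+\sum_{\ell\le\ell^*}\Big(68\Delta_\ell\big(\mathbb E|\Psi_\ell|+h_\ell T\big)+3\,\mathbb E\sum_t\chi_tF_{t,\ell}\Big).$$
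We have $\Delta_{\ell^*+1}\le\max\{\gamma,U/T\}$ and $\Delta_\ell h_\ell T\le U$. For $\ell\le\ell^*$ we also have $1/(h_\ell\Delta_\ell)\le T/U+1/(h\gamma)$. By Lemmas 7.5 and 7.6, the regret is therefore
$$\tilde O\Big(U+\kappa C+\frac{d\Gamma T}U+\sqrt{\frac{d\Gamma T}h}\Big).$$
Here $\kappa=\tilde O(\sqrt d+d/m)$. The third term is $\tilde O(U)$, because $\Gamma=\tilde O(d)$ and $U\ge d\sqrt T$. By (7.3), the fourth term is $\tilde O(\sqrt d)$ if $C\le U/d$, and $\tilde O(d\sqrt T+\Phi)$ otherwise. ∎

## 8 Verification-based Approaches for Strong Corruption

Randomization hides nothing from a strong adversary, who corrupts after seeing $a_t$ and pays only $\sum_t|c_t(a_t)|\le C$. Following Rangi et al. (2022), we let the agent mark a round as *verified* when it chooses its action. It then receives the uncorrupted reward. We allow at most $n\ge1$ verified rounds in expectation, and place no limit on width or entropy.

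**Theorem 8.1.** With known $C$, the minimax regret in this model is
$$\tilde\Theta\Big(\min\Big\{T,\ d\sqrt T+\min\Big\{dC,\ \frac{d^{3/4}\sqrt{CT}}{n^{1/4}},\ \frac{dT}{\sqrt n}\Big\}\Big\}\Big).$$

The term $dC$ comes from ignoring verification, and $dT/\sqrt n$ from using verified rewards alone. The middle term is smaller than both when $T^2/(dC^2)<n<dT^2/C^2$. This answers the statistical part of the question of Rangi et al. for linear contextual bandits. The proof is in Appendix B.

## 9 Conclusion and Future Work

We have determined, up to logarithmic factors, how the width and entropy of an agent's randomization limit its robustness to corruption. The same argument determines the value of verified rewards.

Three questions remain. Algorithm 1 takes exponential time, and we do not know an efficient substitute. Our upper bounds do not adapt to small variances. Finally, Theorem 6.1 relies on decision sets that react to past rewards, so the optimal trade-off for a fixed decision set may be different.

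## Appendix A: Proofs from Section 4

*Proof of Proposition 4.1.* Assume $C>0$. Both instances are noiseless.

Let $m'=\min\{m,d\}$ and $\Delta=\min\{1,dC/(4m'T)\}$. Take $\mathcal D_t=\{e_1,\dots,e_d\}$ and $\mu^*=\Delta e_J$, with $J$ uniform. The adversary sets the reward of $e_J$ to zero whenever $p_t(e_J)>0$. The agent sees only zeros, so its behavior is independent of $J$. The expected regret is at least $\Delta T/2$, and the expected cost is at most $\Delta m'T/d\le C/4$. Lemma D.4 gives
$$\mathrm{Regret}(C)\ge\Delta T/4=\Omega(\min\{T,dC/m'\}).$$
Since $m'\le d$, this also covers the $\sqrt dC$ term when $d<8\log4T$.

Now suppose $d\ge8\log4T$. Put $v=\min\{d^{-1/2},C/(T\sqrt{2\log4T})\}$ and $\tau=v\sqrt{2\log4T}$. Let $\mathcal D_t$ be the unit ball, and let $\mu^*$ be uniform on $\{\pm v\}^d$. The adversary sets to zero all rewards of magnitude at most $\tau$, at total cost at most $T\tau\le C$.

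The actions that the agent would play on all-zero feedback are independent of $\mu^*$. By Hoeffding's inequality, with probability at least $1/2$ all of them satisfy $|\langle a_t,\mu^*\rangle|\le\tau$. On that event they are the actions actually played, and the regret is at least $T(v\sqrt d-\tau)\ge Tv\sqrt d/2$. ∎

## Appendix B: Proofs of Results in Sections 6 and 8

### B.1 Proof of Theorem 6.3

Write $\Xi=d^{3/4}\sqrt{CT}/H^{1/4}$, so that $\Phi=\min\{dT/\sqrt H,\ \Xi^2/U\}$.

*Lower bound.* First run the construction of Section 7.1 with $s=d-1$, declaring no action exposed. There is then no corruption, and (7.1) holds with $T$ in place of $H$. Lemma 7.2 uses the entropy bound only through (7.1). It therefore gives the standard bound $\mathrm{Regret}(0)=\Omega(d\sqrt T)$ for every agent.

Next let $X=\mathrm{Regret}(C)\ge\mathrm{Regret}(0)$, and apply Theorem 6.1 with $U=X$. Either $X>dC/(2\cdot10^4)$, or $X=\Omega(\min\{T,dT/\sqrt H,\Xi^2/X\})$. In both cases
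$$X=\Omega\big(\min\{T,\ dC,\ \Xi,\ dT/\sqrt H\}\big).\tag{B.1}$$
The quantity $\Xi$ is the geometric mean of $\sqrt dC$ and $dT/\sqrt H$. So if $dT/\sqrt H<\Xi$, then $\Xi<\sqrt dC$. Combining (B.1) with Proposition 4.1 now gives every term of the theorem.

*Upper bound.* Every agent has regret at most $2T$. If $m<\log_22T$, use CW-OFUL (Lemma D.5), since then $dC=\tilde O(dC/m)$.

Otherwise put $U=\max\{U_0,\min\{dC,\Xi\}\}$. If $U>T$, the bound $2T$ suffices. If $U\le T$, apply Theorem 6.2. Either $U\ge dC$ and the indicator vanishes, or $U\ge\Xi$ and $\Phi\le U$. ∎

### B.2 Proof of Theorem 8.1

*Lower bound.* In Section 7.1, call a round hidden exactly when it is verified, and record this mark in the transcript. In each unverified round with $a_t$ in block $J$, the adversary applies the flipping rule to $a_t$. Then (7.1) holds with $H=n$. The likelihood ratio in Lemma 7.1 is unchanged, and the cost is still bounded by the sum in (C.1). Hence Lemmas 7.1–7.3 and (B.1) hold with $H=n$. The bound $\Omega(d\sqrt T)$ also persists, because its instance is uncorrupted.

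*Upper bound.* Run Algorithm 1 with $H=n$ and $m=\infty$, and verify every audit. The expected number of audits is at most $TLh\le n$. Lemma 7.4 uses only $\sum_t|c_t(a_t)|\le C$, so it still applies. Audits are now uncorrupted, so the proof of Lemma 7.5 goes through with $b_t=0$. The regret is therefore
$$\tilde O\big(U+\mathbf 1\{C>U/d\}\,\Phi(U,C,n)\big).$$
Take $U=\max\{U_0,\min\{dC,\Xi,dT/\sqrt n\}\}$. Whichever term attains the minimum, the second summand is at most $U$. If $U>T$, use the bound $2T$. ∎

## Appendix C: Proofs of Technical Lemmas

### C.1 Proof of Lemma 7.1

Fix $(J,u)=(j,u)$. Given the transcript so far, the agent's choices have the same law as under $\mathbb P_0$. So does the observed reward, unless $I_{t,j}=1$. In that case it equals $r\in\{\pm1/2\}$ with probability $\frac12(1+4r\langle x_t,u\rangle)$, compared with $\frac12$ under $\mathbb P_0$. Thus the transcript up to $a_t$ has likelihood ratio $\Lambda_{t,j}(u)$.

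By the definition of $\mathcal D_t$,
$$\int\Lambda_{t+1,j}\,d\pi-\int\Lambda_{t,j}\,d\pi=4I_{t,j}\,r_t\langle x_t,\bar u_{t,j}\rangle=0.$$
Hence $\int\Lambda_{t,j}\,d\pi=1$ for every $t$, every $j$ and every transcript. So, given $J=j$, the transcript has its $\mathbb P_0$ law. This proves the first claim.

By Bayes' rule, the posterior of $u$ given $J=j$ is $\Lambda_{t,j}\,d\pi$, whose mean is $\bar u_{t,j}$. The function $\Lambda_{t,j}$ is a product of positive affine functions on the cube, so it is log-concave. Lemma D.1 gives $K_{t,j}\preceq v^2I$. ∎

### C.2 Proof of Lemma 7.2

Since $x_t\perp\bar u_{t,j}$ whenever $I_{t,j}=1$,
$$\bar u_{t+1,j}-\bar u_{t,j}=4I_{t,j}\,r_t\,K_{t,j}x_t .$$
Under $\mathbb P_0$ these are martingale differences of norm at most $2v^2I_{t,j}$, and $\bar u_{1,j}=0$. By (7.1), $\sum_j\mathbb E_0\|\bar u_{t,j}\|_2^2\le4v^4H$. Lemma 7.1 and $ks\ge d/2$ then give
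$$\mathbb E\|\bar u_{t,J}\|_2^2\le\frac{4v^4H}k\le\frac{8\Delta^4H}{ds}\le\frac{\Delta^2}{18}.$$

Let $Y_t$ be the length of the component of $u$ orthogonal to $\bar u_{t,J}$. Some action of $\mathcal D_t$ has mean $Y_t$. The component of $u$ along $\bar u_{t,J}$ has conditional second moment at most $v^2+\|\bar u_{t,J}\|_2^2$. Since $v^2\le\Delta^2/2$,
$$\mathbb EY_t^2\ge\big(0.97-\tfrac12-\tfrac1{18}\big)\Delta^2\ge0.4\Delta^2.$$
As $Y_t\le3\Delta$, it follows that $\mathbb EY_t\ge\Delta/8$.

By Lemma 7.1, any block action that the agent plays has conditional mean zero. The action $e_0$ has mean $\Delta/16$. So each round has expected regret at least $\Delta/16$. ∎

### C.3 Proof of Lemma 7.3

Let $N$ count the rounds with $a_t\ne e_0$. Under $\mathbb P_0$ each such round has regret $\Delta/16$, so $\mathbb E_0N\le16U/\Delta$.

An exposed action is played with probability above $1/2$. The expected cost is therefore at most
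$$2\sum_t\mathbb E\big[\mathbf 1\{a_t\text{ lies in block }J\}\,|\langle x_t,u\rangle|\big].\tag{C.1}$$
By Lemma 7.1, a played block action lies in block $J$ with conditional probability $1/k$. Given this event, $\langle x_t,u\rangle$ has mean zero and variance at most $v^2$. So (C.1) is at most
$$\frac{2v}k\,\mathbb E_0N\le\frac{32U}{k\sqrt s}\le\frac{64\sqrt s\,U}d.\qquad∎$$

### C.4 Proof of Lemma 7.4

If $\mathcal X$ is the net class, take the net point nearest to $\mu^*$. By (5.1), its error in $\|\cdot\|_Q$ is at most $\sqrt d/T\le\Delta$.

Otherwise write $j=j^*$ and $c_i=c_i(a_i)$. Let $\Sigma_t,g_{t,i},\hat\mu_t$ be the values at the start of round $t$, and put $\|x\|_t=\alpha\|x\|_{\Sigma_t}$. If $\chi_t=1$, then (7.2) gives
$$\Big\|\hat\mu_t-\sum_ic_ig_{t,i}-\mu^*\Big\|_t\le\alpha\beta\le\Delta.\tag{C.2}$$
The last step uses $\Delta\ge U/T\ge d\beta^2/U$. Since $\Sigma_t\succeq\Sigma_i$ for $i\le t$, the choice of $w_i$ gives $\|g_{t,i}\|_t\le\alpha^2$. Put $C'=jU/d\ge C$, so that $C'\alpha^2=j\Delta$. If $j=1$, it follows that $\|\hat\mu_t-\mu^*\|_t\le2\Delta$.

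For $j\ge2$ we use Maurey's sampling argument (Pisier, 1981), with the whole run fixed. Draw $(i,\zeta)=(i,\operatorname{sign}c_i)$ with probability $|c_i|/C'$, and $(1,0)$ with the remaining probability. The vector $C'\zeta g_{t,i}$ has mean $\sum_ic_ig_{t,i}$ and $\|\cdot\|_t$-norm at most $j\Delta$.

The average of $n_j$ independent copies has expected distance at most $j\Delta/\sqrt{n_j}$ from its mean. Changing one copy moves the average by at most $2j\Delta/n_j$. By McDiarmid's inequality, with probability at least $1-1/(2T)$ the distance is at most
$$\frac{j\Delta}{\sqrt{n_j}}\big(1+\sqrt{2\log2T}\big)\le\Delta.$$
So one sequence achieves this for all $t\le T$. By (C.2), its expert is within $2\Delta$ of $\mu^*$ in $\|\cdot\|_t$ before projection.

In both cases $\Pi$ does not increase this distance, and $\|\cdot\|_Q\le\|\cdot\|_t$ by (5.1). ∎

### C.5 Proof of Lemma 7.5

Fix a level and omit its index, except on $h_\ell$. Condition on $\mathcal F_t$, and suppose the level is open.

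*Moments of an audit.* From $Q\preceq dM$ we get $MM^+Q=Q$ and $QM^+Q\preceq dQ$. Since $\|\psi_f\|_Q=\lambda_f\le1$,
$$\mathbb E_\rho[z_f(a)\,a]=Q\psi_f,\qquad \mathbb E_\rho[z_f(a)^2]\le d\lambda_f^2,\qquad |z_f(a)|\le d.$$
Also $|r_t-\langle a_t,\nu\rangle|\le3$. Hence $|\eta X_f|\le1/12$, and the weights remain a probability vector.

*Bias of an audit.* Let $\bar z_f$ be the average of $|z_f|$ over the list. The variable $Y=|z_f(a)|/d$ lies in $[0,1]$ and has mean at most $d^{-1/2}$, so $\mathbb Ee^Y\le e^{2/\sqrt d}$. Markov's inequality, applied to the exponential of the sum over the list, gives $\Pr(\bar z_f>\kappa\mid\mathcal F_t)\le T^{-2}$. Write $\bar c_t=\sup_a|c_t(a)|\le4$. However the adversary responds to the list,
$$\mathbb E[\bar z_f\bar c_t\mid\mathcal F_t]\le b_t:=\kappa\,\mathbb E[\bar c_t\mid\mathcal F_t]+4d/T^2.$$
The variable $b_t$ does not depend on $f$, and $\mathbb E\sum_tb_t\le\kappa C+2$.

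*Growth of the weights.* Put $G_{t,f}=\psi_f^\top Q(\mu^*-\nu)$. Given $\mathcal F_t$ and an audit of this level, $X_f$ has mean at least $G_{t,f}-b_t$ and second moment at most $9d\lambda_f^2$. Using $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, and $18d\eta=\Delta/2$, we obtain
$$\mathbb E\Big[\frac{W_t(f)}{W_{t+1}(f)}\,\Big|\,\mathcal F_t\Big]\le\exp\Big(-h_\ell\eta\big(G_{t,f}-\tfrac12\Delta\lambda_{t,f}^2-b_t\big)\Big).$$
Define
$$S_f=h_\ell\eta\sum_{t:\ \text{level open}}\chi_t\big(G_{t,f}-\tfrac12\Delta\lambda_{t,f}^2-b_t\big).$$
Let $\tau$ be the first round with $\chi_\tau=0$, or $T+1$ if there is none. Iterating the inequality above gives $\mathbb E[e^{S_f}W_1(f)/W_\tau(f)]\le1$. Since $W_\tau(f)\le1$, we have $\mathbb Ee^{S_f}\le1/W_1(f)$. By Jensen's inequality,
$$\mathbb E\max_{f\in\mathcal X}S_f\le\Gamma.\tag{C.3}$$

*The good expert.* Take $f^*$ from Lemma 7.4. In an open round with $\chi_t=1$, write $y=\|\mu_{f^*}-\nu\|_Q$, $\lambda=\phi'(y)$ and $G=G_{t,f^*}$. Then $G\ge\lambda(y-2\Delta)$. Since $\lambda>0$ forces $y>3\Delta$, we have $G\ge\Delta\lambda^2$.

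If $F_{t,\ell}>0$, then $y\ge F_{t,\ell}-2\Delta\ge4\Delta$. In that case $\lambda=1$ and $G\ge F_{t,\ell}-4\Delta\ge F_{t,\ell}/3$. So in all cases $G-\frac12\Delta\lambda^2\ge G/2\ge F_{t,\ell}/6$, and
$$S_{f^*}\ge h_\ell\eta\Big(\frac16\sum_t\chi_tF_{t,\ell}-\sum_tb_t\Big).$$
Take expectations, apply (C.3), and substitute $\eta=\Delta/(36d)$. ∎

### C.6 Proof of Lemma 7.6

Let $V_j=\max_{a\in\mathcal A_j}\langle a,\mu^*\rangle$. At an open level $j$, put $E_j=\|\nu_j-\mu^*\|_Q$. By (5.1), $\nu_j$ estimates the difference between any two means in $\mathcal A_j$ to within $2\sqrt2E_j\le17\Delta_j+3F_{t,j}$. Hence every action of $\mathcal A_{j+1}$ has mean at least $V_j-34\Delta_j-3F_{t,j}$.

If $F_{t,j}=0$, the best action of $\mathcal A_j$ survives. Otherwise the maximizer of $\langle\cdot,\nu_j\rangle$ survives and has mean at least $V_j-3F_{t,j}$. In both cases $V_{j+1}\ge V_j-3F_{t,j}$. Summing over levels proves the first claim for $\ell\ge2$. For $\ell=1$ the regret is at most $2$.

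Each addition to $\Psi_\ell$ multiplies $\det\Sigma_\ell$ by
$$1+\alpha_\ell\|a_t\|_{\Sigma_\ell^{-1}}\ge1+\alpha_\ell^2\ge e^{\alpha_\ell^2/2}.$$
Since $w_t\le1$, we always have $\det\Sigma_\ell\le(1+T)^d$. So $|\Psi_\ell|\le2d\log(1+T)/\alpha_\ell^2$, which is the second claim. ∎

## Appendix D: Auxiliary Lemmas

**Lemma D.1 (Brascamp and Lieb, 1976).** If a probability density on $\mathbb R^s$ is proportional to $e^{-\|u\|_2^2/(2v^2)}$ times a log-concave function, then its covariance is at most $v^2I$.

**Lemma D.2 (Kiefer and Wolfowitz, 1960).** Every nonempty compact $\mathcal A\subset\mathbb R^d$ carries a finitely supported distribution $\rho$ such that, with $M=\mathbb E_\rho[aa^\top]$, each $a\in\mathcal A$ lies in the range of $M$ and satisfies $a^\top M^+a\le d$.

**Lemma D.3 (Abbasi-Yadkori et al., 2011, Theorem 1).** Let $x_t\in\mathbb R^d$ be predictable, let $\xi_t$ be martingale differences with $|\xi_t|\le1$, and let $V_t=I+\sum_{i\le t}x_ix_i^\top$. With probability at least $1-\delta$, for all $t$,
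$$\Big\|\sum_{i\le t}x_i\xi_i\Big\|_{V_t^{-1}}^2\le\log\det V_t+2\log(1/\delta).$$

**Lemma D.4.** Suppose an attack has expected cost at most $\delta C$, and the realized regret always lies in $[0,R]$. Stopping the attack just before its cost would exceed $C$ lowers the expected regret by at most $\delta R$.

*Proof.* The stopped and unstopped runs can be coupled to agree unless the unstopped cost exceeds $C$. By Markov's inequality, this has probability at most $\delta$. ∎

**Lemma D.5 (He et al., 2022).** Given $C$, the deterministic algorithm CW-OFUL has expected regret $\tilde O(d\sqrt T+dC)$ whenever $\sum_t|c_t(a_t)|\le C$.
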